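# From Max-Following to Optimal Policies: The Minimax Regret of Iterated Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) in large state spaces is intractable in general, yet a learner can compete with an approximate max-following policy whenever the values of its $K$ base policies are learnable. Max-following is one round of policy improvement, and repeating it leads to a near-optimal way of switching among the base policies. We determine what each further round costs online, with no simulator, no action gap and no condition on the dynamics. Suppose that each round is greedy up to a slack $\beta$, and that the value functions of the first $m$ rounds lie in a class $\mathcal V$. For fixed $m$, long horizon $H$ and small $\beta$, the minimax regret against the $m$-th iterate over $T$ episodes is, up to logarithmic factors,

$$\sqrt{T\log|\mathcal V|\cdot\frac{HK}{\beta^2}\Big(\frac{HK}{\beta}+\frac{H}{\beta^2}\Big)^{m-1}} .$$

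The upper bound allows adversarial initial states and competes with the exact iterate of a truncated softmax rule. The lower bound holds for every symmetric $\beta$-greedy rule, on instances where the $m$-th iterate is optimal. The same expression is therefore the minimax regret against the *optimal* policy in MDPs that are solved by $m$ rounds of improvement.

## 1 Introduction

Guarantees for RL with function approximation usually rest on a structural property of the environment, such as low Bellman rank [Jiang et al., 2017] or coverability [Xie et al., 2023]. Max-following avoids such properties by lowering the target. The learner is given $K$ base policies, and in each state it tries to follow the one with the largest value. Hussing et al. [2024] showed that regression on the base values suffices to compete with the worst approximate policy of this kind. Sengupta, Mhammedi and Marinov obtained $\sqrt T$ regret against the same benchmark under adversarial initial states.

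This leaves two extremes. One round of improvement has polynomial cost but may end far from optimal. Competing with the optimal policy has cost exponential in the horizon. A natural sequence of benchmarks connects the two: evaluate the max-following policy, improve on it, and repeat. Each round acts on all $H$ layers at once, and a single round can raise the value by a constant. How far along this sequence can an online learner go?

The difficulty appears in the second round. Base policies can be executed, so their values can be sampled without bias. The max-following policy cannot be executed until it has been learned, and tiny errors in the base values can change its return by a constant. Every later round is thus trained on biased labels, and the bias compounds.

We show that the compounding is governed by

$$C_m(\beta)=\frac{HK}{\beta^2}\Big(\frac{HK}{\beta}+\frac{H}{\beta^2}\Big)^{m-1}.\tag{1}$$

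The two terms in parentheses correspond to two ways in which a round of improvement magnifies a weak signal. It can *search*, finding one rare advantage among $HK$ possible deviations. It can also *vote*, combining $H$ nearly tied decisions that all lean the same way. Our lower bound builds MDPs that chain these mechanisms. Our upper bound shows that no MDP magnifies signals faster.

## 2 Related Work

Max-following appears as *policy switching* in Chang et al. [2004]. Cheng et al. [2020] study the related max-aggregation benchmark. Our starting point is the algorithm of Sengupta et al., which occasionally hands control to a random base policy at a random time and passes the return to an online regression oracle. Our exploration scheme nests that idea. Their work and that of Hussing et al. [2024] concern a single round and the worst approximate policy. The lower bound of Sengupta et al. does not grow with $T$.

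Analyses of many rounds of approximate policy iteration typically assume concentrability or a good restart distribution [Kakade and Langford, 2002; Munos, 2003; Ross and Bagnell, 2014]. Ke et al. [2026] work online, with deterministic transitions and linear values for every policy. Nested rollouts [Yan et al., 2004] need no such structure, but they reset a simulator at every decision. Brandfonbrener et al. [2021] observe error amplification across rounds in offline RL. Krishnamurthy et al. [2025] prove error compounding for particular algorithms.

The closest work in spirit is the effective horizon of Laidlaw et al. [2024]. Their sample complexity is exponential in the number of *value-iteration* steps after which acting greedily is optimal. They assume an action gap and i.i.d. initial states. A value-iteration step looks one layer further ahead, whereas a round here changes the policy on every layer.

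Our results differ from these in three ways. First, we compete with any number $m$ of rounds, at a cost polynomial in $H$ for fixed $m$, assuming only that $m$ fixed functions are realizable. For $m\ge2$, the only earlier guarantee we know under this assumption is the $\sqrt{K^HT\log|\mathcal V|}$ bound given by EXP4 [Auer et al., 2002]. Second, our benchmark is an exact iterate, which is stronger than the worst approximate policy even for $m=1$. Third, our lower bound applies to all algorithms and matches the exponents of $H$, $K$, $\beta$, $T$ and $\log|\mathcal V|$.

Several tools are borrowed. Our regression oracle combines exponential weights [Vovk, 1990], the location estimate of Huber [1964] and the fixed-point idea behind specialist experts [Freund et al., 1997]. Our exploitation step is EXP4 with truncated importance weights. It uses the observation of McMahan and Streeter [2009] that similar experts are cheap to compete with. Lemma A.2 is a known chain rule [Jayram, 2009; Foster et al., 2024], for which we include a short proof. Combination locks and chains that delay policy iteration are standard devices, as is hiding one special context in each block of contexts [Foster et al., 2021].

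## 3 Background

We consider an MDP with horizon $H$ and a countable state space $\mathcal X$, in which each state records its layer. Rewards are nonnegative and may be random. Their sum along any trajectory is at most $1$. There are $K\ge2$ base policies $\pi^{(1)},\dots,\pi^{(K)}$.

A *switching policy* $\pi:\mathcal X\to\Delta([K])$ draws an index $k$ in each state and runs $\pi^{(k)}$ for one step. We write $V^\pi(x)$ for its expected return from $x$, and $Q^\pi(x,k)$ for its expected return when the first index is $k$. We set $V^\star=\sup_\pi V^\pi$. If the base class contains every constant action, then $V^\star$ is the usual optimal value. The squared Hellinger distance is $\mathrm{He}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and it satisfies $\mathrm{TV}\le\mathrm{He}$.

**Definition 3.1 (Improvement rule).** An improvement rule is a map $\Gamma:[0,1]^K\to\Delta([K])$ that commutes with permutations of the coordinates. Let $\beta,\tau\in(0,1]$.

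- The rule is *$\beta$-greedy* if $\Gamma(q)_k>0$ implies $q_k\ge\max_iq_i-\beta$.
- The rule is *$\tau$-smooth* if, whenever $\|q-\hat q\|_\infty\le\tau$,
$$\mathrm{He}^2(\Gamma(q),\Gamma(\hat q))\le\tau^{-2}\sum_k\big(\Gamma(\hat q)_k+1/K\big)(q_k-\hat q_k)^2 .$$

Softmax with temperature $\tau$ is $\tau$-smooth. To get both properties, let $\sigma(q)$ be softmax with temperature $\beta/\log(4K)$, and define the *truncated softmax*

$$\Gamma_\beta(q)_k\ \propto\ \Big(\sqrt{\sigma(q)_k}-\tfrac1{2\sqrt K}\Big)_+^2 .$$

This rule is $\beta$-greedy and $\beta/(3\log 4K)$-smooth (Lemma C.1). For $f:\mathcal X\times[K]\to[0,1]$, we write $\Gamma(f)$ for the policy $x\mapsto\Gamma(f(x,\cdot))$.

**Definition 3.2 (Iterated max-following).** Given a rule $\Gamma$, define

$$Q^1(x,k)=V^{\pi^{(k)}}(x),\qquad \pi_j=\Gamma(Q^j),\qquad Q^{j+1}=Q^{\pi_j}.$$

The MDP is *solved in $m$ rounds* if $V^{\pi_m}=V^\star$ at every initial state.

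For a $\beta$-greedy rule, $\pi_1$ is a randomized $\beta$-approximate max-following policy. No round loses more than $H\beta$ in value, and $V^{\pi_H}\ge V^\star-H^2\beta$ (Lemma C.2).

**Assumption 3.3.** We fix $m\le H$. The learner knows a class $\mathcal V$ of functions $\mathcal X\times[K]\to[0,1]$, with $|\mathcal V|\ge2$, that contains $Q^1,\dots,Q^m$.

For $m=1$ this is realizability of the base values. For larger $m$ it constrains only the exact iterates. The values of the learner's own policies need not lie in $\mathcal V$.

**Online RL framework.** In episode $t$, an adversary who has seen the earlier episodes picks the initial state $x_1^t$. The learner generates one trajectory, observes its states and rewards, and earns their total $R_t$. The regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(V^{\pi_m}(x_1^t)-R_t\big).$$

**Online learning guarantee.** A *square-loss oracle with regret $\mathcal R$* maintains a predictor $\mathcal X\times[K]\to[0,1]$. On any sequence of at most $T$ examples $(z_i,y_i)$ with $y_i\in[0,1]$, its predictions $p_i$ satisfy

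$$\sum_i\big[(p_i-y_i)^2-(f(z_i)-y_i)^2\big]\le\mathcal R\qquad\text{for all }f\in\mathcal V .$$

For the sharp rate we use a *clipped oracle*, which limits the influence of biased labels. It keeps a distribution $w$ on a finite class $\mathcal V$, initially uniform. Let $\psi$ denote clipping to $[-\tau,\tau]$. At $z$, the oracle predicts the smallest $p\in[0,1]$ such that

$$\sum_fw(f)\,\psi(f(z)-p)=0 .$$

Such a $p$ exists by the intermediate value theorem. On receiving the label $y$, the oracle multiplies $w(f)$ by $\exp\big(-\frac12(p+\psi(f(z)-p)-y)^2\big)$ and renormalizes.

## 4 Algorithm: Nested Handoffs

The algorithm keeps one oracle for each round. An exploration episode starts with the current estimate of $\pi_m$ and hands control down the hierarchy at random times. Each level is therefore trained where the level above needs it to be accurate.

Simply running the estimate of $\pi_m$ in the remaining episodes would lose its Hellinger distance from $\pi_m$. We instead use the estimate as a reference for truncating importance weights in a bandit algorithm over $\mathcal V$. This loses only the *squared* distance.

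**Algorithm 1: NestedMaxIteration (NMI).**

*Input:* a rule $\Gamma$, oracles $\mathcal O_1,\dots,\mathcal O_m$, and $\varepsilon,\gamma\in(0,1]$. Let $\alpha$ be uniform on $\mathcal V$.

In each episode, let $\hat Q_j$ be the predictor of $\mathcal O_j$. Set $\hat\pi_j=\Gamma(\hat Q_j)$ and $\nu_j(k|x)=\frac12\hat\pi_j(k|x)+\frac1{2K}$.

1. With probability $\varepsilon$, **explore**.
   - Draw $j$ uniformly from $[m]$. Draw times $h_m<h_{m-1}<\dots<h_j$ uniformly among increasing sequences in $[H]$.
   - Start with $\hat\pi_m$. For $i=m,\dots,j$, draw the index at step $h_i$ from $\nu_i$ and then continue with $\hat\pi_{i-1}$. Continuing with $\hat\pi_0$ means repeating the index just drawn.
   - Give $\mathcal O_j$ the state–index pair at step $h_j$, labelled with the return from that step onward.
2. Otherwise, **exploit**.
   - With probability $\gamma$, run $\hat\pi_m$. Otherwise draw $f\sim\alpha$ and run $\Gamma(f)$.
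   - On the observed trajectory, with return $R$, compute for each $f\in\mathcal V$
   $$p_f=\prod_h\Gamma(f)(k_h|x_h),\qquad \hat p=\prod_h\hat\pi_m(k_h|x_h),\qquad \bar p=\gamma\hat p+(1-\gamma)\sum_{f'}\alpha(f')p_{f'} .$$
   - Set $g_f=R\,\mathbb I\{p_f\le4\hat p\}\,p_f/\bar p$, and update $\alpha(f)\propto\alpha(f)e^{\gamma g_f/4}$.

When $\gamma=1$, the weights $\alpha$ are omitted and the algorithm accesses $\mathcal V$ only through the oracles.

## 5 Theoretical Results

**Theorem 5.1 (Regret against the exact iterate).** *Let $\Gamma$ be $\tau$-smooth, and let Assumption 3.3 hold with $\mathcal V$ finite. With clipped oracles and suitable $\varepsilon,\gamma$, NMI satisfies, against every adversary,*

$$\mathrm{Reg}_T\le6\cdot14^m\sqrt{C_m(\tau)\,T\log|\mathcal V|}.$$

*In particular, for $\Gamma_\beta$ we have $\mathrm{Reg}_T\le6\,(42\log4K)^m\sqrt{C_m(\beta)\,T\log|\mathcal V|}$.*

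*Proof.* See Appendix A. ∎

To compare with Sengupta et al., take $m=1$, rescale returns to $[0,H]$, and let $\mathcal V$ be the product of $HK$ copies of their class $\mathcal V_0$. The bound becomes $O(H^3K\log(4K)\sqrt{T\log|\mathcal V_0|}/\beta)$. This is their rate up to the factor $\log 4K$, against a stronger benchmark.

Theorem 5.1 enumerates $\mathcal V$. The next result needs only a square-loss oracle and allows infinite classes. Let $\underline V(x)$ be the infimum of $V^\pi(x)$ over policies whose support is contained in that of $\pi_m$ at every state.

**Theorem 5.2 (Oracle-efficient version).** *Let $\Gamma$ be $\tau$-smooth, and let Assumption 3.3 hold. With square-loss oracles of regret $\mathcal R$, with $\gamma=1$ and with suitable $\varepsilon$, NMI satisfies*

$$\mathbb E\sum_{t=1}^T\big(\underline V(x_1^t)-R_t\big)\le2\sqrt{m\,(160HK/\tau^2)^m\,\mathcal R\,T}.$$

*If the MDP is solved in $m$ rounds, the left side is the regret against $V^\star$.*

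*Proof.* See Appendix A. ∎

For example, suppose that $m$ is constant, the MDP is solved in $m$ rounds, and $Q^1,\dots,Q^m$ are linear in known bounded features with bounded coefficients. Online linear regression [Azoury and Warmuth, 2001] then gives $\tilde O(\sqrt T)$ regret against $V^\star$ in polynomial time.

### 5.1 Lower bound

The exact iterates react to expectations, however small, while the learner sees only samples. We hide a tiny bias in a coin and let each round of improvement magnify it.

A *search amplifier* places the signal behind one of about $HK$ exits, where it is reached with probability about $\beta$. The next iterate takes that exit with certainty. A *vote amplifier* lets a signal of size $\delta$ tilt about $H$ decisions by $\delta/\beta$ each. A threshold on the votes then produces a signal of size $\sqrt H\delta/\beta$.

After $m-1$ amplifications, the signal guides $\pi_m$ through a combination lock. Only a few initial states have a lock worth opening, and inspecting any other one costs a constant.

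**Theorem 5.3.** *Let $\Gamma$ be any $\beta$-greedy improvement rule, and let $L=\lceil\log_2C_m(\beta)\rceil$. Suppose that*

$$H\ge8mL,\qquad \beta L\le10^{-7},\qquad d\ge3L+\log T,\qquad T\ge C_m(\beta)\,d .$$

*There is a family of MDPs with $K$ common base policies and a common class $\mathcal V$, with $\log|\mathcal V|\le d$, such that every member satisfies Assumption 3.3 and is solved in $m$ rounds. Under i.i.d. initial states, every algorithm has, on some member,*

$$\mathrm{Reg}_T\ge\frac{\sqrt{C_m(\beta)\,T\,d}}{3000\,(10^4m)^m\,L\sqrt{3L+\log T}} .$$

*Proof.* See Appendix B. ∎

Theorems 5.1 and 5.3 together give the result announced in the abstract.

**Corollary 5.4.** *Fix $m$ and use the rule $\Gamma_\beta$. In the parameter range of Theorem 5.3, the minimax regret against $\pi_m$ under Assumption 3.3 with $\log|\mathcal V|\le d$ is $\tilde\Theta(\sqrt{C_m(\beta)Td})$. The same holds for regret against $V^\star$ over those MDPs that are also solved in $m$ rounds.*

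These results also cover ordinary policy iteration from a known policy $\pi_0$ with $K$ actions, where $Q^1=Q^{\pi_0}$. The upper bounds hold verbatim with $\hat\pi_0=\pi_0$, and the lower bound is constructed in that form.

## 6 Conclusion and Future Work

Max-following is the first level of a hierarchy whose every fixed level is learnable without structural assumptions. Each additional level multiplies the squared regret by about $HK/\beta+H/\beta^2$.

Three questions remain. Our bounds differ by logarithms and a factor $(m\log K)^{O(m)}$, which matters when $m$ grows. The oracle-efficient bound pays $HK/\beta^2$ per round, and we do not know whether square-loss oracles alone can attain (1). Finally, for $m\ge2$ we assume that later iterates have realizable values, and it would be useful to identify natural models in which they do.

## A Upper Bound Proofs

In this appendix, $d=\log|\mathcal V|$.

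### A.1 Three lemmas

**Lemma A.1 (Clipped oracle).** *Fix any sequence of examples and any $f\in\mathcal V$, and let $c_i=\psi(f(z_i)-p_i)$. Then*

$$\sum_i\big[2c_i(y_i-p_i)-c_i^2\big]\le2d .$$

*Proof.* The points $p+\psi(f'(z)-p)$, for $f'\in\mathcal V$, lie in $[0,1]$ and have mean $p$ under $w$. The map $u\mapsto e^{-(u-y)^2/2}$ is concave on $[0,1]$, so each normalizing constant is at most $e^{-(p-y)^2/2}$. The final weight of $f$ is therefore at least

$$e^{-d}\exp\Big(\tfrac12\sum_i\big[(p_i-y_i)^2-(p_i+c_i-y_i)^2\big]\Big).$$

This weight is at most $1$, which gives the claim. ∎

In the next two lemmas, trajectories start from a common state or a common state–index pair. Sums run over the steps at which the policy chooses the index.

**Lemma A.2 (Chain rule).** *For switching policies $\pi$ and $\hat\pi$,*

$$\mathrm{He}^2(\mathbb P^\pi,\mathbb P^{\hat\pi})\le10\,\mathbb E^{\hat\pi}\sum_h\mathrm{He}^2(\pi(x_h),\hat\pi(x_h)).$$

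*Proof.* Work under $\mathbb P^{\hat\pi}$. Let $d_h$ be the $h$-th summand, and let $Y_h=\prod_{i\le h}\sqrt{\pi(k_i|x_i)/\hat\pi(k_i|x_i)}$. The left side equals $2(1-\mathbb EY_H)$. Given the history up to $x_h$, the mean of $Y_h$ is $Y_{h-1}(1-d_h/2)$. Also, $Y^2$ is a supermartingale starting at $1$.

Let $\kappa$ be the first step with $Y_\kappa\ge2$, or $H$ if there is none. Then

$$a:=1-\mathbb EY_\kappa=\mathbb E\sum_{h\le\kappa}Y_{h-1}d_h/2\le\mathbb E\sum_hd_h,\qquad \mathbb E(Y_\kappa-1)^2\le2a .$$

Since $y\le2(y-1)^2$ for $y\ge2$, we always have $Y_H\ge Y_\kappa-2(Y_\kappa-1)^2$. Hence $1-\mathbb EY_H\le5a$. ∎

**Lemma A.3 (Small and large errors).** *Let $\Gamma$ be $\tau$-smooth. Let $\pi=\Gamma(Q)$, $\hat\pi=\Gamma(\hat Q)$, $\nu=\frac12\hat\pi+\frac1{2K}$ and $\phi=\min\{1,(\hat Q-Q)^2/\tau^2\}$. Define*

$$s(x)=\sum_k\nu(k|x)\phi(x,k),\qquad S=\mathbb E^{\hat\pi}\sum_hs(x_h).$$

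*Then*

$$\mathrm{He}^2(\mathbb P^\pi,\mathbb P^{\hat\pi})\le40KS,\qquad \mathrm{TV}(\mathbb P^\pi,\mathbb P^{\hat\pi})\le\sqrt{20S}+24KS .$$

*Proof.* Call $x$ *bad* if $|\hat Q(x,k)-Q(x,k)|>\tau$ for some $k$. At a state that is not bad, smoothness gives $\mathrm{He}^2(\pi(x),\hat\pi(x))\le2s(x)$. At a bad state, $s(x)\ge1/(2K)$, so this distance is at most $2\le4Ks(x)$. Lemma A.2 gives the first claim.

Let $\tilde\pi$ equal $\hat\pi$ at bad states and $\pi$ elsewhere. Lemma A.2 gives $\mathrm{He}^2(\mathbb P^{\tilde\pi},\mathbb P^{\hat\pi})\le20S$. Let $A$ be the event that the policy acts at a bad state. The policies $\pi$ and $\tilde\pi$ agree until $A$ occurs, so

$$\mathrm{TV}(\mathbb P^\pi,\mathbb P^{\tilde\pi})\le\mathbb P^{\tilde\pi}(A)\le2\,\mathbb P^{\hat\pi}(A)+2\,\mathrm{He}^2(\mathbb P^{\tilde\pi},\mathbb P^{\hat\pi})\le4KS+40S\le24KS .$$

The triangle inequality gives the second claim. ∎

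### A.2 The error recursion

A superscript $t$ denotes a quantity at the start of episode $t$, once $x_1^t$ is known. For a state–index pair $z$, let

$$\phi_j^t(z)=\min\{1,(\hat Q_j^t(z)-Q^j(z))^2/\tau^2\}.$$

Let $\mu_j^t(z)$ be the sum, over all $h_m<\dots<h_j$, of the probability that exploration with these times has pair $z$ at step $h_j$. There are $M_j=\binom H{m-j+1}$ such sequences. So $\mathcal O_j$ receives $z$ in episode $t$ with probability $\varepsilon\mu_j^t(z)/(mM_j)$. Define

$$\Phi_j=\mathbb E\sum_t\sum_z\mu_j^t(z)\phi_j^t(z),\qquad\Phi_0=0 .$$

Let $S_j^t(z)$ be the quantity $S$ of Lemma A.3 for $(Q^j,\hat Q_j^t)$, started from $z$, and let $S_0^t=0$. Exploration at level $j-1$ extends exploration at level $j$ by one later handoff. Hence

$$\mathbb E\sum_t\sum_z\mu_j^t(z)S_{j-1}^t(z)=\Phi_{j-1}.\tag{2}$$

Let $e_t$ be the squared Hellinger distance between the trajectory laws of $\pi_m$ and $\hat\pi_m^t$ from $x_1^t$. Lemma A.3 gives

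$$\mathbb E\sum_te_t\le40K\Phi_m.\tag{3}$$

Given that $\mathcal O_j$ receives $z$, its label has mean $Q^j(z)+b$. Here $b=0$ if $j=1$, and $b=Q^{\hat\pi_{j-1}^t}(z)-Q^{\pi_{j-1}}(z)$ otherwise. Returns lie in $[0,1]$, so Lemma A.3 gives, with $S=S_{j-1}^t(z)$,

$$|b|\le\sqrt{20S}+24KS,\qquad b^2\le40KS.\tag{4}$$

### A.3 Proof of Theorem 5.1

**Estimation.** Apply Lemma A.1 to $\mathcal O_j$ with $f=Q^j$. Write $u=Q^j(z)-\hat Q_j^t(z)$ and $c=\psi(u)$. Then $cu\ge c^2=\tau^2\phi_j^t(z)$ and $|c|\le\tau$. By (4), the conditional mean of a summand in Lemma A.1 is

$$2c(u+b)-c^2\ \ge\ c^2-2|c|\sqrt{20S}-48K\tau S\ \ge\ \tfrac12c^2-(40+48K\tau)S .$$

Taking expectations and using (2) gives

$$\Phi_j\le\frac{4mdM_j}{\varepsilon\tau^2}+\Lambda\Phi_{j-1},\qquad\Lambda=96\Big(\frac K\tau+\frac1{\tau^2}\Big).$$

Since $M_j\le H^{m-j+1}$ and $H\Lambda\ge2$,

$$K\Phi_m\le\frac{4mdK}{\varepsilon\tau^2}\sum_{i=1}^mH^i\Lambda^{i-1}\le\frac{8m\,96^{m-1}C_m(\tau)\,d}{\varepsilon}.\tag{5}$$

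**Exploitation.** Write $\sum'$ for a sum over exploitation episodes, and let $f^\star=Q^m$. We have $0\le g_f\le4\hat p/\bar p\le4/\gamma$. The usual potential argument for exponential weights, with $e^u\le1+u+u^2$ on $[0,1]$, gives

$${\sum}'g_{f^\star}\le\frac{4d}\gamma+{\sum}'\langle\alpha,g\rangle+\frac\gamma4{\sum}'\langle\alpha,g^2\rangle .$$

By the definition of $\bar p$,

$$(1-\gamma)\langle\alpha,g\rangle\le R_t,\qquad(1-\gamma)\langle\alpha,g^2\rangle\le4\hat p/\bar p .$$

Transition and reward probabilities cancel in likelihood ratios. So $\hat p/\bar p$ has conditional mean at most $1$, and $g_{f^\star}$ has conditional mean $\mathbb E^{\pi_m}[R\,\mathbb I\{p_{f^\star}\le4\hat p\}]$.

On the event $p_{f^\star}>4\hat p$ we have $p_{f^\star}\le4(\sqrt{p_{f^\star}}-\sqrt{\hat p})^2$. This event therefore has probability at most $4e_t$ under $\pi_m$. The conditional mean of $g_{f^\star}$ thus lies between $V^{\pi_m}(x_1^t)-4e_t$ and $1$. Multiplying the potential inequality by $1-\gamma$ and taking expectations gives

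$$\mathbb E{\sum}'\big(V^{\pi_m}(x_1^t)-R_t\big)\le4d/\gamma+2\gamma T+4\,\mathbb E\sum_te_t .$$

**Tuning.** Exploration adds at most $\varepsilon T$ to the regret. Let $A=1280\,m\,96^{m-1}C_m(\tau)\,d$. By (3) and (5),

$$\mathrm{Reg}_T\le\varepsilon T+A/\varepsilon+4d/\gamma+2\gamma T .$$

Take $\varepsilon=\sqrt{A/T}$ and $\gamma=\sqrt{2d/T}$. If either is at least $1$, the claimed bound exceeds $T$ and there is nothing to prove. Otherwise, using $m\le2^{m-1}$,

$$\mathrm{Reg}_T\le72\cdot14^{m-1}\sqrt{C_m(\tau)dT}+6\sqrt{dT}\le6\cdot14^m\sqrt{C_m(\tau)dT}.$$

The statement for $\Gamma_\beta$ follows from Lemma C.1, since $C_m(\beta/a)\le a^{2m}C_m(\beta)$ for $a\ge1$. ∎

### A.4 Proof of Theorem 5.2

With $u$ as above, the oracle's excess square loss has conditional mean $u^2+2ub$. By (4), this is at least $\frac12u^2-80KS$. Since $u^2\ge\tau^2\phi_j^t(z)$, equation (2) gives

$$\Phi_j\le\frac{2m\mathcal RM_j}{\varepsilon\tau^2}+\frac{160K}{\tau^2}\Phi_{j-1}.$$

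Unrolling as before and using (3), we get $\mathbb E\sum_te_t\le m\mathcal R\,(160HK/\tau^2)^m/\varepsilon$.

Consider the event that some index outside the support of $\pi_m$ is drawn. It has probability zero under $\pi_m$, and hence probability at most $e_t$ under $\hat\pi_m^t$. Replacing every such draw by an index in the support gives a policy of value at least $\underline V$. So $V^{\hat\pi_m^t}(x_1^t)\ge\underline V(x_1^t)-e_t$. Adding $\varepsilon T$ and optimizing $\varepsilon$ proves the bound, which is trivial if the optimizer exceeds $1$.

If $\pi_m$ is optimal from $x_1$, it uses only optimal indices at the states it reaches with positive probability. A policy with smaller support does the same. Hence $\underline V(x_1)=V^\star(x_1)$. ∎

## B Lower Bound Proofs

Assume the hypotheses of Theorem 5.3, and note that $L\ge m$. Set

$$n=\Big\lfloor\frac H{2m^2}\Big\rfloor\ge\frac H{4m^2},\qquad J=n(K-1)\ge\frac{HK}{8m^2},\qquad\Delta=1024(L+1)\beta\le10^{-3}.$$

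### B.1 The basic gadgets

We build MDPs with actions $0,\dots,K-1$, and we study the iterates $\pi_{l+1}=\Gamma(Q^{\pi_l})$ started from $\pi_0\equiv0$.

This is a special case of Definition 3.2. Append the previous index $k'$ to the state, with an arbitrary fixed value at the start. Let index $k$ execute action $k-k'\bmod K$, and let $\pi^{(k)}$ always choose index $k$. Then $V^{\pi^{(k)}}(x,k')=Q^{\pi_0}(x,k-k')$. Since $\Gamma$ commutes with permutations, all later iterates correspond as well.

A *gadget* is a finite acyclic piece of an MDP with an entry distribution. The gadget $\mathrm{Coin}(v)$ pays a $\mathrm{Ber}(v)$ reward and ends the episode. There are no other rewards. The mixture $\sum_ip_iG_i$ enters $G_i$ with probability $p_i$ and takes no extra step. At the end we stamp states with the time and pad episodes to length $H$.

Let $v_l(G)$ be the value of $G$ under $\pi_l$. The iterates at a state depend only on what lies downstream, so $v_l(G)$ does not depend on where $G$ is placed. We repeatedly use the fact that $\pi_{l+1}$ never takes an action whose $v_l$-value is more than $\beta$ below the best.

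**Gates.** Let $\mathrm{Gate}_0[X]=X$. For $1\le j\le m$, the gadget $\mathrm{Gate}_j[X]$ has states $g_j,\dots,g_1$ and is entered at $g_j$. At $g_i$, action $1$ leads to $g_{i-1}$, where $g_0=X$. Every other action leads to $\mathrm{Coin}(a_i)$, where $a_i=\frac14-2\beta(j-i)$.

**Lemma B.1.** *Suppose that $v_l(X)\ge\frac38$ for all $l<l_0$. Then, for $l\le l_0$, the value $v_l(\mathrm{Gate}_j[X])$ is $\frac14$ if $l<j$ and $v_l(X)$ if $l\ge j$.*

*Proof.* We show by induction on $l$ that $\pi_l$ passes $g_i$ if $i\le l$ and leaves otherwise. This holds for $l=0$. The policy $\pi_{l+1}$ compares $v_l(g_{i-1})$ with $a_i$. If $i-1\le l$, the former is $v_l(X)>a_i+\beta$, so it passes. Otherwise the former is $a_i-2\beta$, so it leaves. ∎

Define the *delayed prize* $D_j=\mathrm{Gate}_j[\mathrm{Coin}(1)]$. It has $v_l(D_j)=\frac14$ for $l<j$, and $v_l(D_j)=1$ for $l\ge j$.

**Rooms.** For $j\ge1$, the gadget $\mathrm{Room}_j[X]$ starts at a state where action $0$ leads to $\frac14X+\frac34\mathrm{Coin}(\frac23)$. Every other action leads to $D_{j-1}$. Action $0$ always has value in $[\frac12,\frac34]$. So $\pi_0,\dots,\pi_{j-1}$ take it and $\pi_j$ does not, which gives

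$$v_l(\mathrm{Room}_j[X])=\tfrac12+\tfrac14v_l(X)\quad(l<j),\qquad v_j(\mathrm{Room}_j[X])=1.\tag{6}$$

**Corridors.** A corridor has $n$ consecutive states. Action $0$ advances, and from the last state it leads to an *end gadget* $E$. The other $J$ state–action pairs lead to gadgets called *exits*.

**Lemma B.2.** *Let $j\ge1$. Suppose that for all $l<j$ we have $v_l(E)=c$ and every exit has $v_l<c-\beta$, except that one exit may have $v_{j-1}>c+\beta$. Then $\pi_j$ takes the exceptional exit if there is one, and otherwise walks to $E$.*

*Proof.* By induction, $\pi_0,\dots,\pi_{j-1}$ advance at every corridor state. So advancing has $v_{j-1}$-value $c$ everywhere, and the claim follows. ∎

### B.2 The two amplifiers

A *level-$j$ hint* consists of a gadget $G$, a nonempty set $\Sigma$ of its coins of mean $\frac12$, and a bias $\zeta\le\frac14$. For $\sigma\in\Sigma$, the *marked* gadget $G^\sigma$ raises the mean of coin $\sigma$ to $\frac12+\zeta$.

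- The *strength* of the hint is $\min_\sigma v_j(G^\sigma)-v_j(G)$.
- Its *leak* is $\zeta^2/|\Sigma|$ times the largest probability, over all policies, of ending at a coin in $\Sigma$.

A single fair coin is a level-$0$ hint with strength $\zeta$ and leak $\zeta^2$. In the next lemmas, $1\le j\le m-1$.

**Lemma B.3 (Search).** *A level-$(j-1)$ hint of strength at least $\delta\ge32\beta$ yields a level-$j$ hint of strength at least $\frac1{16}$. The leak is multiplied by $4\beta/(\delta J)$, and $|\Sigma|$ is multiplied by $J$.*

*Proof.* Let $G$ be the given hint. Set $p=4\beta/\delta\le\frac18$ and $c=\frac5{12}+p\,v_{j-1}(G)+2\beta$. Take a corridor with end $\mathrm{Coin}(c)$ and exits

$$\tfrac13D_{j-1}+\tfrac13D_j+pG+(\tfrac13-p)\,\mathrm{Coin}(0).$$

Each exit has its own copy of $G$. The new $\Sigma$ is the union of the $J$ copies of the old one, so the leak is multiplied by $p/J$.

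For $l<j-1$, every exit has $v_l\le\frac16+\frac18<c-\beta$. For $l=j-1$, an unmarked exit has value $c-2\beta$, and a marked exit has value at least $c+2\beta$. By Lemma B.2, the corridor has $v_j=c\le\frac{13}{24}+2\beta$ when unmarked and $v_j\ge\frac23$ when marked. ∎

**Lemma B.4.** *If $0\le\rho<\rho+\ell\le1$, there is an integer $s_0$ such that*

$$\mathbb P(\mathrm{Bin}(n,\rho+\ell)\ge s_0)-\mathbb P(\mathrm{Bin}(n,\rho)\ge s_0)\ge\tfrac3{16}\min\{1,\sqrt n\,\ell\}.$$

*Proof.* Let $U_1,\dots,U_n$ be i.i.d. uniform on $[0,1]$, and let $I=(\rho,\rho+\ell]$. The left side is the probability that the $s_0$-th smallest of them lies in $I$.

Given $U_i=u\in I$, the rank of $U_i$ is $1+\mathrm{Bin}(n-1,u)$. By Chebyshev's inequality, it is within $\sqrt n$ of its mean with probability at least $\frac34$. All such ranks lie in one fixed set of at most $n\ell+3\sqrt n$ integers. Summing the left side over this set gives at least $\frac34n\ell$. So some $s_0$ achieves $\frac34n\ell/(n\ell+3\sqrt n)$, which implies the claim. ∎

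**Lemma B.5 (Vote).** *A level-$(j-1)$ hint with $|\Sigma|=1$ and strength $\delta>0$ yields a level-$j$ hint with the same $\Sigma$ and $\zeta$, and with strength at least $10^{-3}\min\{1,\sqrt n\,\delta/\beta\}$.*

*Proof.* **Construction.** The state holds a bit $r$ and a counter $s$, both initially $0$. There are $n$ successive *votes*. At a vote:

- action $0$ keeps $r$ and proceeds;
- action $1$ flips $r$ and proceeds through a copy of $\mathrm{Gate}_{j-1}$;
- any other action leads to $\mathrm{Coin}(0)$.

The resulting bit is added to $s$. After the last vote comes

$$E(r,s)=\tfrac12A_s+\tfrac12\mathrm{Room}_j[X_r].$$

Here $A_s=D_j$ if $s\ge s_0$, and $A_s=\mathrm{Coin}(\frac14)$ otherwise. With $G$ the given hint and $u=v_{j-1}(G)$ its unmarked value, we set

$$X_1=\tfrac12G+\tfrac12\mathrm{Coin}(\tfrac12+16y),\qquad X_0=\mathrm{Coin}(\tfrac u2+\tfrac14).$$

A single copy of $G$ is shared by all values of $s$. We choose $s_0$ and $y\in[-2\beta,2\beta]$ below.

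**Earlier iterates never flip.** For $l<j$ we have $v_l(A_s)=\frac14$, so (6) gives $v_l(E(r,s))\ge\frac38$. The policy $\pi_0$ always keeps its bit. Suppose that $\pi_0,\dots,\pi_l$ do so, where $l\le j-2$. Every vote then has value at least $\frac38$ under these policies. By Lemma B.1, flipping has $v_l$-value $\frac14$, so $\pi_{l+1}$ keeps its bit too.

Thus $\pi_0,\dots,\pi_{j-1}$ never flip. By Lemma B.1 with $l_0=j$, both $\pi_{j-1}$ and $\pi_j$ pass through the gates that follow a flip.

**The $j$-th iterate votes.** At any vote, the action that results in bit $r$ has $v_{j-1}$-value

$$q+r(y+\xi),\qquad q=\tfrac38+\tfrac18\big(\tfrac u2+\tfrac14\big),$$

where $\xi=0$ if the hint is unmarked and $\xi=\delta/16$ if it is marked.

Let $\rho(y')$ be the first coordinate of $\Gamma(q+y',q,0,\dots,0)$. Actions of value $0$ are never taken. By the symmetry of $\Gamma$, the $n$ bits chosen by $\pi_j$ are i.i.d. $\mathrm{Ber}(\rho(y+\xi))$. By (6), $v_j(E(r,s))=\frac58+\frac38\mathbb I\{s\ge s_0\}$. The new gadget therefore has

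$$v_j=\tfrac58+\tfrac38\,\mathbb P\big(\mathrm{Bin}(n,\rho(y+\xi))\ge s_0\big).$$

**Choice of $y$ and $s_0$.** Since $\Gamma$ is $\beta$-greedy, $\rho(-2\beta)=0$ and $\rho(y')=1$ for $y'\ge2\beta$. Starting from $-2\beta$, it takes $\lceil64\beta/\delta\rceil$ steps of size $\delta/16$ to reach or pass $2\beta$. So some $y\in[-2\beta,2\beta]$ satisfies

$$\rho(y+\delta/16)-\rho(y)\ge\tfrac1{65}\min\{1,\delta/\beta\}.$$

Choose $s_0$ by Lemma B.4. The strength is at least $\frac38\cdot\frac3{16}\cdot\frac1{65}\min\{1,\sqrt n\,\delta/\beta\}$, and the constant exceeds $10^{-3}$. ∎

**Lemma B.6.** *There is a level-$(m-1)$ hint of strength at least $\Delta$, with $|\Sigma|\le J^{m-1}$, whose leak $\iota$ satisfies*

$$\frac J\iota\ge W:=\frac{C_m(\beta)}{(10^4m)^{2m}L^2}.$$

*Proof.* *Using votes.* Let $\kappa=10^{-3}\sqrt n/\beta\ge1$. Start with a coin of bias $\Delta\kappa^{1-m}$ and apply Lemma B.5 $m-1$ times. Since $\Delta\le10^{-3}$, induction shows that the strength at level $j$ is at least $\Delta\kappa^{j+1-m}$. The final leak is at most $\Delta^2(10^6\beta^2/n)^{m-1}$.

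*Using search, for $m\ge2$.* Start with a coin of bias $32\beta$. Apply Lemma B.3 once with $\delta=32\beta$, and then $m-2$ times with $\delta=\frac1{16}$. Replace the resulting $G$ by $16\Delta G+(1-16\Delta)\mathrm{Coin}(0)$. The strength is at least $\Delta$, and the leak is

$$32\Delta\beta\,(64\beta/J)^{m-1}\le\Delta^2(64\beta/J)^{m-1}.$$

Take the better construction. Our bounds on $n$ and $J$, together with $\Delta\le2048L\beta$, give

$$\frac J\iota\ge\frac{HK}{8m^2(2048L\beta)^2}\Big(\frac{HK/\beta+H/\beta^2}{8\cdot10^6m^2}\Big)^{m-1}\ge W.\qquad∎$$

### B.3 The lock construction

Let $G$ be the hint of Lemma B.6, and let $p=1/(32(L+1))$. A *lock* is a complete binary tree of depth $L$, entered at its root. Its node $\omega$ is the gadget

$$p\,\mathrm{Room}_m[G_\omega]+(1-p)Y_\omega ,$$

where $G_\omega$ is a private copy of $G$. At an internal node, $Y_\omega$ is a state from which action $0$ leads to the left child and every other action leads to the right child. At a leaf, $Y_\omega=\mathrm{Coin}(\frac14)$.

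To *mark* a lock, choose a leaf $\omega^\star$ and a coin $\sigma\in\Sigma$. Replace $G_\omega$ by $G_\omega^\sigma$ at every node on the path from the root to $\omega^\star$, and replace $Y_{\omega^\star}$ by $D_m$.

Any policy enters one of the rooms with probability at most $\frac1{32}$. This gives the first two of the following facts.

1. For $l<m$, every lock has $v_l\in[\frac14,\frac9{32}]$.
2. No policy earns more than $\frac9{32}$ in expectation from an unmarked lock.
3. Unmarked nodes of equal depth have equal $v_{m-1}$, and a node on the marked path exceeds that value by at least $p\Delta/4=8\beta$. This follows by induction from the leaves, using (6) and $v_{m-1}(D_m)=\frac14$.
4. By fact 3, $\pi_m$ follows the marked path. By (6), it earns exactly $1$ from a marked lock.

A *context* is a corridor whose exits are $\frac12D_{m-1}+\frac12\mathrm{Lock}$, each with a private lock. At most one of its locks is marked, in which case we call the context marked. Let

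$$c=\tfrac12+\tfrac12v_{m-1}(\text{unmarked lock})+2\beta\in\big[\tfrac58,\tfrac{41}{64}+2\beta\big].$$

The end gadget is

$$E=\tfrac18D_m+\tfrac78\mathrm{Coin}\big(\tfrac87(c-\tfrac1{32})\big).$$

Then $v_l(E)=c$ for $l<m$. Also $v_m(E)=c+\frac3{32}\in[\frac{23}{32},\frac34]$, and this is the best achievable value in $E$.

**Lemma B.7.** *The policy $\pi_m$ is optimal from the start of every context. Taking an exit in an unmarked context costs at least $\frac1{16}$ in conditional expected regret. Taking no exit in a marked context costs at least $\frac14$.*

*Proof.* For $l<m-1$, every exit has $v_l\le\frac18+\frac9{64}<c-\beta$. For $l=m-1$, unmarked exits have value $c-2\beta$, and a marked exit has value at least $c+2\beta$. By Lemma B.2 and fact 4, $\pi_m$ earns $1$ in a marked context and $v_m(E)$ in an unmarked one. By fact 2, an unmarked exit yields at most $\frac{41}{64}\le v_m(E)-\frac1{16}$. The end gadget yields at most $v_m(E)\le\frac34$. ∎

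Every path fits within the horizon. It uses at most $n$ steps in the context's corridor and $L+1$ steps in the lock and its room. It uses at most $nm$ steps in each of the $m-1$ amplifiers, and at most $m+1$ steps in a final prize or coin. The total is at most $nm^2+L+m+2\le H$.

**The family.** Set

$$\lambda=3L+\log T,\qquad B=\lfloor d/\lambda\rfloor\ge1,\qquad N=\big\lfloor\sqrt{T/(BW)}\big\rfloor\ge1 .$$

The MDP has $B$ blocks of $N$ contexts each. Every episode starts in a uniformly random context. A block is either unmarked or has exactly one marked lock. A mark $\theta$ specifies a context, an exit, a leaf and a coin in $\Sigma$. We place a copy of $D_m$ beside every leaf, unreachable unless that leaf is marked, so that all instances share one state space.

Let $\mathcal V$ consist of the functions $Q^1,\dots,Q^m$ of all instances. Since $J^m\le C_m(\beta)\le2^L$ and $N\le T$,

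$$\log|\mathcal V|\le\log m+B\log(1+NJ^m2^L)\le B\lambda\le d .$$

By Lemma B.7, every instance is solved in $m$ rounds.

### B.4 KL upper bound

Fix an algorithm, one block, and the marks of all other blocks. Let $\mathbb P_0$ be the law of the interaction when this block is unmarked, and let $\mathbb P_\theta$ be the law when it has mark $\theta$. Let $z$ be the expected number of episodes, under $\mathbb P_0$, in which the learner takes an exit in this block.

**Lemma B.8.** *For a uniformly random mark $\theta$,*

$$\mathbb E_\theta\,\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le\frac z{NW}+\sqrt{\frac{3z}{2NW}} .$$

*Proof.* Let $\mathbb P'_\theta$ be the law when the coins are raised as in $\theta$ but $Y_{\omega^\star}$ is left unchanged. Let $F_\theta$ be the event that the learner ever enters $Y_{\omega^\star}$. The laws $\mathbb P_\theta$ and $\mathbb P'_\theta$ agree outside $F_\theta$. Hence, for any event $A$,

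$$\mathbb P_\theta(A)\le\mathbb P'_\theta(A\cup F_\theta)\le\mathbb P_0(A)+\mathbb P_0(F_\theta)+\mathrm{TV}(\mathbb P_0,\mathbb P'_\theta).$$

An episode that takes an exit reaches at most one of the block's $NJ2^L$ leaves. Since $2^L\ge W$, we get $\mathbb E_\theta\mathbb P_0(F_\theta)\le z/(NW)$.

For $\zeta\le\frac14$ we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+\zeta))\le3\zeta^2$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P'_\theta)$ is at most $3\zeta^2$ times the expected number of visits, under $\mathbb P_0$, to the coins that $\theta$ raises. An episode enters at most one of the $NJ$ locks, and at most one copy of $G$ inside it. Averaging over the lock and over $\sigma$ gives

$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P'_\theta)\le\frac{3z\iota}{NJ}\le\frac{3z}{NW}.$$

Pinsker's and Jensen's inequalities finish the proof. ∎

### B.5 Proof of Theorem 5.3

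Independently for each block, leave it unmarked with probability $\frac12$, and otherwise give it a uniformly random mark. Fix one block and condition on the others. The expected regret incurred in this block is nonnegative in every instance, because $\pi_m$ is optimal.

*Case 1: $z\ge NW/32$.* By Lemma B.7, the regret in the block is at least $NW/512$ when it is unmarked.

*Case 2: $z<NW/32$.* Lemma B.8 gives $\mathbb E_\theta\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le\frac14$. Each context is drawn $U=T/(BN)\ge NW$ times in expectation.

The context of an episode is independent of the past. Given the past and the context, the probability of taking an exit is the same in all instances. So the expected number of exits taken in the marked context under $\mathbb P_\theta$ exceeds the corresponding number under $\mathbb P_0$ by at most $U\cdot\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)$. Averaged over $\theta$, this number is at most $z/N+U/4\le U/2$. By Lemma B.7, the average regret in the block is at least $U/8\ge NW/8$ when it is marked.

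In both cases the block contributes at least $NW/1024$ under the prior. Summing over blocks, some instance has

$$\mathrm{Reg}_T\ge\frac{BNW}{1024}\ge\frac{\sqrt{BWT}}{2048}\ge\frac1{3000}\sqrt{\frac{WTd}{\lambda}},$$

where we used $B\ge d/(2\lambda)$. Substituting $W$ and $\lambda$ proves the theorem. ∎

## C Properties of the Benchmark

**Lemma C.1.** *Softmax with temperature $\tau$ is $\tau$-smooth. The rule $\Gamma_\beta$ is $\beta$-greedy and $\beta/(3\log4K)$-smooth.*

*Proof.* Let $u=q-\hat q$ with $\|u\|_\infty\le\tau$, and let $p_s$ be the softmax of $(\hat q+su)/\tau$. Then $p_s\le e^{2s}p_0$ coordinatewise, and

$$\Big\|\frac d{ds}\sqrt{p_s}\Big\|_2^2=\frac{\mathrm{Var}_{p_s}(u)}{4\tau^2}\le\frac{e^{2s}}{4\tau^2}\sum_kp_{0,k}u_k^2 .$$

Integrating the norm over $[0,1]$ and using $(e-1)/2<1$ gives

$$\mathrm{He}^2(p_1,p_0)\le\tau^{-2}\sum_kp_{0,k}u_k^2.\tag{7}$$

This proves the first claim.

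Now let $\tau_0=\beta/\log4K$. If $\Gamma_\beta(q)_k>0$, then $\frac1{4K}<\sigma(q)_k\le e^{(q_k-\max_iq_i)/\tau_0}$. So $\Gamma_\beta$ is $\beta$-greedy.

The vector $a(q)=(\sqrt{\sigma(q)}-\frac1{2\sqrt K})_+$ has norm in $[\frac12,1]$, and $\sqrt{\Gamma_\beta(q)}=a(q)/\|a(q)\|_2$. Normalization is $2$-Lipschitz on vectors of norm at least $\frac12$. Also,

$$\sigma(\hat q)_k\le2a(\hat q)_k^2+\tfrac1{2K}\le2\big(\Gamma_\beta(\hat q)_k+\tfrac1K\big).$$

For $\|u\|_\infty\le\tau_0$, inequality (7) therefore gives

$$\mathrm{He}^2(\Gamma_\beta(q),\Gamma_\beta(\hat q))\le4\,\mathrm{He}^2(\sigma(q),\sigma(\hat q))\le\frac8{\tau_0^2}\sum_k\big(\Gamma_\beta(\hat q)_k+\tfrac1K\big)u_k^2 .$$

Hence $\Gamma_\beta$ is $(\tau_0/3)$-smooth. ∎

**Lemma C.2.** *Let $\Gamma$ be $\beta$-greedy, and let $F_j(x)=\max_kQ^j(x,k)$. Then $V^{\pi_j}\ge F_j-H\beta$. Consequently, $V^{\pi_{j+1}}\ge V^{\pi_j}-H\beta$ and $V^{\pi_H}\ge V^\star-H^2\beta$.*

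*Proof.* We have $V^{\pi^{(k)}}\le F_1$, and $V^{\pi_{j-1}}\le F_j$ for $j\ge2$. So $Q^j(x,k)\le\mathbb E[r+F_j(x')\mid x,k]$ for every $j$, where $r$ is the reward and $x'$ is the next state. Greediness gives $F_j(x)\le\beta+\mathbb E^{\pi_j}[r+F_j(x')\mid x]$. Telescoping proves the first claim, and the second follows from $F_{j+1}\ge V^{\pi_j}$.

The first claim also gives $F_{j+1}(x)\ge\max_k\mathbb E[r+F_j(x')\mid x,k]-H\beta$. On the last layer, $F_1=V^\star$. By induction, $F_j\ge V^\star-(j-1)H\beta$ on the last $j$ layers. Taking $j=H$ and applying the first claim once more completes the proof. ∎
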